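# Long-Term Policy Impact Estimation Through an Unknown Bottleneck

Claude

*Autonomous unpublished manuscript*

The long-term effect of a policy is often estimated from two samples: an experiment that records the treatment and short-term variables, and a historical sample that records the same variables and the outcome. A recent proposal is to learn the causal graph and read surrogates from it. We ask what can be done when the graph is too complex to learn, but some unknown set of $k$ short-term variables separates treatment from outcome in its moral graph. Under overlap, we show that the existence of such a bottleneck is enough. With $p$ variables of $d$ levels and samples of order $n$, our estimator has error $O_P(n^{-1/2}+(L/n)^{2/3})$, where $L=k\log p+d^{5k}\log n$. It yields uniformly valid root-$n$ confidence intervals when $L=o(n^{1/4})$. The mechanisms and degrees in the graph are arbitrary, faithfulness is not assumed, and neither the outcome regression nor the propensity score needs to be learnable. The estimator does not locate the bottleneck, and we prove that selecting a small surrogate set cannot achieve the same rate. Further lower bounds show that neither the bottleneck condition nor overlap can be weakened in the most natural way.

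*Key words:* causal inference; surrogates; long-term policy effects; graphical models; minimax rates

## 1. Introduction

An agency that tests a subsidy or a training program must usually decide on it years before the outcome of interest is known. By then it may have measured thousands of short-term responses, and it may hold older records that link those responses to the outcome. The surrogate index of Athey et al. (2019), which builds on Prentice (1989), combines these two sources. Its user must decide which short-term variables carry the effect.

Kaynar and Mitrofanov propose to let the data decide. Their COMB-PC algorithm learns a causal graph from the two samples. They then take as surrogates the last variables on the directed paths from treatment to outcome, and add controls. Their guarantee assumes faithfulness and an oracle for conditional independence. In their simulations the error grows with the density of the graph, which they attribute to mistakes in the learned graph.

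Their definition of a surrogate set, however, allows the paths to be cut anywhere. A subsidy may change a thousand shopping decisions, these may act through three habits, and the habits may drive a thousand later purchases that determine health. The graph is then narrow in the middle and wide at both ends. This suggests a question: *if the graph is narrow somewhere, must we find out where in order to benefit?* The search is difficult because treatment and outcome are never recorded together, so a candidate set cannot be checked directly.

In this work we show that the narrow place need not be found. We fit one predictor of the outcome and one predictor of membership in each experimental arm. None of them needs to be accurate. We arrange for their errors to lie on opposite sides of every small bottleneck, so that the errors are nearly uncorrelated. A standard doubly robust formula then has negligible bias.

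### 1.1. Contributions

- *Predictors that respect an unknown bottleneck.* We give a learning rule whose output reads at most $2k$ variables from the far side of the bottleneck. Its residual is also nearly unpredictable from any $5k$ variables (§4).
- *Root-$n$ inference without structure learning.* We obtain the error bound in the abstract and uniformly valid confidence intervals (§5). For fixed $k$ and $d$, the intervals allow $p=\exp(o(n^{1/4}))$. To our knowledge, this is the first root-$n$ guarantee for this problem with $p\gg n$ in which both nuisance functions can be arbitrary functions of many variables.
- *Lower bounds.* For fixed $k$ and $d$, uniform consistency is possible exactly when $\log p=o(n)$. Every rule that selects a small surrogate set has a worst-case bias of larger order than $n^{-1/2}$. A small valid surrogate set that is not a bottleneck does not even ensure consistency (§6).

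Our estimator is computationally expensive, so these results concern what the data can reveal.

§2 defines bottlenecks and reviews earlier work, and §3 states the problem. §4 and §5 develop the estimator, §6 gives the lower bounds, and §7 concludes. Proofs are in the Appendix.

## 2. Graphical Causal Models and Bottlenecks

Let $\mathcal G$ be a directed acyclic graph (DAG) on a treatment $W$, short-term variables $X=(X_1,\dots,X_p)$ and an outcome $Y$. As in Kaynar and Mitrofanov, $W$ has no parents, $Y$ has no children, and there is no edge $W\to Y$. We identify sets of short-term variables with subsets of $[p]=\{1,\dots,p\}$. The *moral graph* of $\mathcal G$ joins any two parents of a common child and then drops all directions.

**Definition 1 (Bottleneck).** A set $C\subseteq[p]$ is a *bottleneck* if it meets every path between $W$ and $Y$ in the moral graph.

The following consequence of the moralization criterion explains the definition. A bottleneck is a set that satisfies Prentice's independence criterion and keeps doing so when other variables are added.

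**Proposition 1.** *A set $C$ is a bottleneck if and only if every $C'$ with $C\subseteq C'\subseteq[p]$ d-separates $W$ and $Y$. If every variable is an ancestor of $Y$, this holds if and only if $C$ itself d-separates them.*

The parents of $Y$ form a bottleneck, and so does the Markov blanket of $W$. The smallest bottleneck can be far smaller than both. Consider

$$W\ \to\ X_A\ \to\ X_c\ \to\ X_B\ \to\ Y, \tag{1}$$

where $A$ and $B$ each hold about $p/2$ variables and each carries a complete DAG. The single variable $X_c$ is a bottleneck. Yet $E[Y\mid X]$ can be any function of $X_B$, so learning it can require a sample exponential in $p$. The same is true of the dependence between $W$ and $X_A$.

### 2.1. Learning Separating Sets

Small separators have been used to learn graphs by Anandkumar et al. (2012) and Sondhi and Shojaie (2019). Their guarantees require lower bounds on the strength of dependence. Faithfulness alone does not generally give uniform consistency (Robins et al. 2003). Schkoda et al. (2024) use learned graphs to predict the dependence between two variables that are never observed together. We assume a single small separator and no minimum strength of dependence.

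### 2.2. Effect Estimation with Many Covariates

Chen and Ritzwoller (2023) develop semiparametric estimators of long-term effects. As in double machine learning (Chernozhukov et al. 2018), their analysis needs products of nuisance estimation errors to be $o(n^{-1/2})$. In (1), neither error need tend to zero.

Linear models allow weaker conditions. Bellec and Zhang (2022) obtain a bias governed by the sparser of two regressions. Bradic et al. (2022) and Xiong et al. (2026) allow a dense outcome regression when the design has suitable sparsity. Over approximately sparse classes, Bradic et al. (2019) show that root-$n$ estimation of a coefficient requires at least one regression to be sparse enough.

Other recent results rely on linear or generalized linear structure. They treat inconsistent nuisance estimates (Celentano and Wainwright 2023), non-sparse mediation (Lahiry et al. 2026), and many proxies for a latent surrogate (Lal et al. 2026). We assume neither linearity nor sparsity of either regression.

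## 3. Problem Setup

Each $X_j$ takes values in $[d]$, and $Y\in[0,1]$. Let $P_1$ and $P_0$ be the laws of $(X,Y)$ in the treated and control arms of a randomized experiment. Let $P_O$ be its law in the historical population. The target is

$$\tau=E_1[Y]-E_0[Y].$$

We observe $2n$ independent draws of $X$ from each arm, and $2n$ independent draws of $(X,Y)$ from $P_O$. Throughout, $n,p,d\ge2$ and $k\ge1$, and

$$L=k\log p+d^{5k}\log n .$$

### 3.1. Assumptions to Combine the Samples

**Assumption 1 (Unknown Bottleneck).** *There are a partition $[p]=A\cup C\cup B$ with $|C|\le k$ and a probability kernel $\kappa$ such that*

$$P_s(x,dy)=P_s(x_A,x_C)\,\kappa(x_B,dy\mid x_C)\qquad\text{for } s\in\{0,1,O\}.$$

**Assumption 2 (Overlap).** *For some $R\ge1$, we have $P_w(x)\le R\,P_O(x)$ for all $x$ and $w\in\{0,1\}$.*

The analyst knows the bounds $k$ and $R$, but not the partition. Assumption 1 implies the usual surrogacy and comparability conditions given all of $X$. Assumption 2 is automatic if the historical population is a mixture of the two arms with shares at least $1/R$.

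**Proposition 2.** *Suppose the three populations are generated by $\mathcal G$, with the same conditional law for each of $X_1,\dots,X_p,Y$ given its parents. The law of $W$ in the historical population is arbitrary and may be degenerate. If $\mathcal G$ has a bottleneck of size at most $k$, then Assumption 1 holds. This remains true if variables outside the bottleneck are unobserved.*

## 4. Learning Predictors That Respect a Bottleneck

This section considers a generic response $T\in[0,1]$ with $E[T\mid X]\le b$, where $0<b\le1$. Fix a weight function $\omega:[0,b]\to[1,\Omega]$. For $h:[d]^p\to[0,b]$ and $D\subseteq[p]$, define the *imbalance*

$$\rho_{h,D}(X_D)=E\big[\omega(h(X))\,(T-h(X))\mid X_D\big].$$

We want the imbalance to be small for every small set $D$. This is a form of multiaccuracy (Hébert-Johnson et al. 2018), which Kim et al. (2022) use to transfer estimates between populations. It can be reached by repeatedly correcting $h$ on small sets. Those corrections may, however, bring in many variables from the far side of the bottleneck, which act as proxies for it. We therefore also allow an operation that removes proxies.

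A *program* is a finite sequence of instructions. It computes a function $h$ that depends only on a set $V$ of *active* variables. The empty program has $h=0$ and $V=\emptyset$. There are two kinds of instruction.

- **Adjust$(D,f)$.** Here $|D|\le5k$ and $f:[d]^D\to\{-1,-1+1/n,\dots,1\}$. Replace $h(x)$ by $h(x)+f(x_D)\,\omega(h(x))$, clipped to $[0,b]$. Replace $V$ by $V\cup D$.
- **Reroute$(J,K,\varphi_1,\varphi_2)$.** Here $J,K\subseteq[p]$, $|J|>2k$, $|K|\le k$, and $\varphi_1,\varphi_2:[d]^K\to[d]^J$. Let $x^{(r)}$ be $x$ with $x_J$ overwritten by $\varphi_r(x_K)$. Replace $h(x)$ by $\frac12\big(h(x^{(1)})+h(x^{(2)})\big)$. Replace $V$ by $(V\setminus J)\cup K$.

We write $h$ for both a program and its function, and $V(h)$ for its active set. Distinct programs are counted separately even when they compute the same function.

> **Algorithm 1: Balanced Fit**
>
> **Input:** $(X_i,T_i)_{i\le n}$, $k$, $b$, $\omega$. Here $X_i$ denotes the vector observed for unit $i$.
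>
> **Output:** a program $\hat h$.
>
> **Initialization:** $\eta=\frac18(L/n)^{1/3}$,
> $a=\log4+5k\log(p+1)+d^{5k}\log(2n+1)$,
> $u=2\log(p+1)+2d^k\log d+\log n$.
>
> 1. Give each Adjust instruction weight $e^{-a}$, and each Reroute instruction weight $e^{-u|J|}$.
> 2. Let $\pi(h)$ be $e^{-4u|V(h)|}$ times the product of the weights of the instructions in $h$.
> 3. Let $Q(h)=\sum_{i\le n}(T_i-h(X_i))^2$.
> 4. Return a random program, drawn with probability proportional to $\pi(h)e^{-\eta Q(h)}$.

Algorithm 1 is the exponential mechanism of McSherry and Talwar (2007), with a code-length prior in the spirit of Barron and Cover (1991). The particular feature of this prior is that a Reroute instruction can *increase* the weight of a program, by reducing its number of active variables.

**Theorem 1.** *Suppose $L\le n$ and the pairs $(X_i,T_i)$ are i.i.d. Suppose that $[p]=F\cup C\cup N$ is a partition with $|C|\le k$ and $X_F\perp\!\!\!\perp(X_N,T)\mid X_C$. There is a universal constant $c$ such that, with probability at least $1-3/n$:*

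*(i) $|V(\hat h)\cap F|\le2k$;*

*(ii) $E[\rho_{\hat h,D}(X_D)^2]\le c\,\Omega^4(L/n)^{2/3}$ for every $D$ with $|D|\le5k$, where the expectation is over a fresh observation.*

The fit may use many variables from the near side $N$, and it may remain far from $E[T\mid X]$.

For (i), we compare each program that uses too many far-side variables with its rerouted versions. The comparison combines conditional resampling, as in Candès et al. (2018), with Maurey's device of averaging random draws (Pisier 1981). For (ii), we use two known principles. A loss that cannot be improved by simple corrections implies balance (Błasiok et al. 2024), and a sufficiently randomized fit generalizes (Dwork et al. 2015). The temperature $\eta$ trades an optimization error $L/(\eta n)$ against a generalization error $\eta^2$, which gives the exponent $2/3$.

## 5. Long-Term Treatment Effect Estimation

We now insert balanced fits into a doubly robust formula of the kind used by Athey et al. (2019) and Chen and Ritzwoller (2023). Superscripts indicate the sample.

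> **Algorithm 2: Long-Term Effect**
>
> **Input:** $(X^1_i)_{i\le2n}$, $(X^0_i)_{i\le2n}$, $(X^O_i,Y_i)_{i\le2n}$, $k$, $R$.
>
> **Output:** $\hat\tau$, $\hat\sigma$.
>
> 1. Apply Algorithm 1 to $(X_i^O,Y_i)_{i\le n}$ with $b=1$ and $\omega\equiv1$. Call the result $\hat h$.
> 2. For each $w\in\{0,1\}$, toss fair coins $T_1,\dots,T_n\in\{0,1\}$. Pair $T_i$ with $X_i^w$ if $T_i=1$, and with $X_i^O$ otherwise. Apply Algorithm 1 with $b=R/(1+R)$ and $\omega(t)=1/(1-t)$. Call the result $\hat e_w$, and set $\hat g_w=\hat e_w/(1-\hat e_w)$.
> 3. For $n<i\le2n$, compute
> $$\xi_i=\hat h(X_i^1)-\hat h(X_i^0)+\big(\hat g_1(X_i^O)-\hat g_0(X_i^O)\big)\big(Y_i-\hat h(X_i^O)\big).$$
> 4. Return the sample mean $\hat\tau$ and the sample standard deviation $\hat\sigma$ of the $\xi_i$.

For each arm, the bias is proportional to the expected product of two residuals, those of $\hat h$ and $\hat e_w$. By Theorem 1(i), each fit reads at most $2k$ variables from its far side. Given these variables and the bottleneck, the two residuals are independent. By Theorem 1(ii), both have small conditional means.

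**Theorem 2 (Root-$n$ Inference).** *Suppose Assumptions 1 and 2 hold and $L\le n$.*

*(i) There is a constant $c_R$, depending only on $R$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta-9/n$,*

$$|\hat\tau-\tau|\le(1+R)\sqrt{\frac{2\log(2/\delta)}{n}}+c_R\Big(\frac Ln\Big)^{2/3}.$$

*(ii) Fix $R$, $\alpha\in(0,1)$ and any $\sigma_0>0$. If $L=o(n^{1/4})$, then the interval*

$$\hat\tau\pm z_{1-\alpha/2}\,\max(\hat\sigma,\sigma_0)/\sqrt n$$

*covers $\tau$ with probability at least $1-\alpha-o(1)$, uniformly over all laws satisfying the assumptions.*

Here $z_{1-\alpha/2}$ is the standard normal quantile, and the floor $\sigma_0$ handles degenerate variances. With binary variables and $p$ polynomial in $n$, part (ii) allows any $k\le\frac1{21}\log_2n$. In particular, it covers graph (1) with any mechanisms that satisfy overlap.

## 6. Limits of Estimation and of Surrogate Selection

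In this section all variables are binary, and estimators may be randomized. We first examine the dependence on $n$, $p$ and $k$.

**Theorem 3.** *Let $k<p$. For every estimator, there is a model satisfying Assumptions 1 and 2 with $R=2$ under which, with probability at least $1/4$, the error is at least*

$$\frac1{32}\min\Big\{1,\ \max\Big(\frac1{\sqrt n},\ \frac1n\log\binom pk,\ \frac{2^{k/2}}n\Big)\Big\}.$$

Together, Theorems 2 and 3 show that the minimax rate is $n^{-1/2}$ whenever $L=O(n^{1/4})$. For fixed $k$ and $d$, uniform consistency is possible if and only if $\log p=o(n)$. For polynomial $p$, the largest bottleneck compatible with root-$n$ estimation has size of order $\log n$.

Next, consider selecting a set $M$ of surrogates and controls from the data and then applying the surrogate formula. With exact population probabilities, the formula returns

$$\tau(M)=E_1\big[E_O[Y\mid X_M]\big]-E_0\big[E_O[Y\mid X_M]\big].$$

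**Proposition 3 (The Cost of Selection).** *Let $m\ge1$ and $p\ge16m$, and let $\hat M$ be any data-dependent set of at most $m$ variables. There is a model satisfying Assumptions 1 and 2, with $k=1$ and $R=2$, under which, with probability at least $1/2$,*

$$|\tau(\hat M)-\tau|\ge\frac18\sqrt{\frac1m\min\Big\{1,\frac{\log(p/m)}n\Big\}}.$$

When $m=o(\log p)$ and $\log p\le n$, this bias is of larger order than $n^{-1/2}$. Thus there are regimes in which the effect can be estimated at the parametric rate, although no method can find a small surrogate set that is accurate to that order.

Finally, we consider the natural weakening of each assumption.

**Proposition 4.**

*(i) Let $p\ge6n+4$. For every estimator, there is a faithful DAG model, generated as in Proposition 2 and satisfying Assumption 2 with $R=2$, with the following properties. A set of at most one variable d-separates $W$ and $Y$, and the error is at least $1/32$ with probability at least $1/4$.*

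*(ii) Suppose Assumption 2 is replaced by the requirement that $P_w(x_D)\le(3/2)^{|D|}P_O(x_D)$ for all $D$. For every estimator, there is a model with $k=1$ under which the error is at least $\frac18\min\{1,\sqrt{\log p/(2n)}\}$ with probability at least $1/4$.*

In the models of part (i), the selection algorithms of Kaynar and Mitrofanov return at most one variable when given the true graph. A small valid surrogate set is therefore not enough. The stability property in Proposition 1 matters.

## 7. Conclusion, Limitations, and Future Research

A causal graph can be too complex to learn while the long-term effect remains estimable at the parametric rate. Under overlap, it suffices that the moral graph is narrow somewhere between treatment and outcome.

Three limitations remain. First, we give no efficient implementation. Algorithm 1 can be run exactly by rejection sampling, but our bound on the expected number of proposals is $2e^{\eta n}$. Second, the bound $k$ is a substantive assumption, and the proof of Proposition 4(i) shows that the data cannot always verify it. Third, for fixed $k$ and $d$, we attain the root-$n$ rate when $\log p=O(n^{1/4})$ and rule it out when $\log p\gg n^{1/2}$. We do not determine the threshold within this range. Extending the results to bottlenecks of continuous variables is another open direction.

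## References

A. Anandkumar, V. Tan, F. Huang, and A. Willsky. High-dimensional structure estimation in Ising models: Local separation criterion. *Annals of Statistics*, 40(3), 2012.

S. Athey, R. Chetty, G. Imbens, and H. Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER working paper, 2019.

A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.

P. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28(2), 2022.

J. Błasiok, P. Gopalan, L. Hu, A. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.

J. Bradic, V. Chernozhukov, W. Newey, and Y. Zhu. Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213, 2019.

J. Bradic, J. Fan, and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*, 50(2), 2022.

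E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: Model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80(3), 2018.

M. Celentano and M. Wainwright. Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv preprint, 2023.

J. Chen and D. Ritzwoller. Semiparametric estimation of long-term treatment effects. *Journal of Econometrics*, 237(2), 2023.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21(1), 2018.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

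N. Kaynar and D. Mitrofanov. Long-term policy impact estimation with causal structure learning. Working paper.

M. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 119(4), 2022.

S. Lahiry, R. Mukherjee, and P. Sur. Inference in high-dimensional linear mediation models. arXiv:2611.25864, 2026.

A. Lal, G. Imbens, and P. Hull. Long-term causal inference with many noisy proxies. arXiv:2601.06359, 2026.

S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5), 1990.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

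R. Prentice. Surrogate endpoints in clinical trials: Definition and operational criteria. *Statistics in Medicine*, 8(4), 1989.

J. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90(3), 2003.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

D. Schkoda, P. Faller, P. Blöbaum, and D. Janzing. Cross-validating causal discovery via Leave-One-Variable-Out. arXiv:2411.05625, 2024.

A. Sondhi and A. Shojaie. The reduced PC-algorithm: Improved causal structure learning in large random networks. *Journal of Machine Learning Research*, 20, 2019.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

W. Xiong, Y. Chen, M. Long, and Q. Li. Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550, 2026.

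# Appendix

## A. Standard Facts

**Moralization (Lauritzen et al. 1990).** A set $C$ d-separates $W$ and $Y$ if and only if it separates them in the moral graph of the subgraph induced by $\{W,Y\}\cup C$ and its ancestors.

**Faithfulness (Meek 1995).** For a DAG on finite-valued variables, Lebesgue almost every choice of conditional probability tables gives a faithful law.

**Testing (Tsybakov 2009, Chapter 2).** Suppose a null model has effect $\tau_0$, and every model in a finite family has effect $\tau_1$. Suppose the data law under the null is within total variation distance $1/2$ of a mixture of the family's data laws. Then every estimator errs by at least $|\tau_1-\tau_0|/2$, with probability at least $1/4$, under one of these models. The distance condition holds if the mixture's likelihood ratio has second moment at most 2 under the null.

We also use Hoeffding's lemma and inequality, and the bound $e^x\le1+x+x^2$ for $|x|\le1$.

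## B. Proofs

### Proof of Proposition 1

The moral graph of an ancestral subgraph is contained in the full moral graph. Hence every superset of a bottleneck d-separates $W$ and $Y$.

Conversely, suppose $C$ is not a bottleneck. Take a shortest path from $W$ to $Y$ in the moral graph that avoids $C$, and let $I$ be its interior. Every vertex of $I$ has a child. Otherwise its moral neighbors would all be its parents, which are pairwise adjacent, and the path could be shortened. Thus every vertex is in $\{W,Y\}\cup([p]\setminus I)$ or is an ancestor of that set. By moralization, the superset $[p]\setminus I$ of $C$ does not d-separate $W$ and $Y$.

If every variable is an ancestor of $Y$, moralization always uses the full graph. This gives the last claim. ∎

### Proof of Proposition 2

Delete the bottleneck $C$ from the moral graph. Let $B$ consist of the short-term variables in the component of $Y$, and let $A=[p]\setminus(B\cup C)$.

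A vertex and its parents form a clique, so they lie within $\{W\}\cup A\cup C$ or within $C\cup B\cup\{Y\}$. Group the factors of the joint law accordingly and sum over $W$. This gives

$$P_s(x,dy)=F_s(x_A,x_C)\,F(x_C,x_B,dy),$$

where $F$ does not depend on $s$. Normalizing $F$ for each $x_C$ gives $\kappa$, which may be chosen arbitrarily where $F$ has zero mass. Summing over unobserved coordinates of $A$ or $B$ preserves this form. ∎

### Proof of Theorem 1

We first check that the algorithm is well defined. There are at most $(p+1)^{5k}(2n+1)^{d^{5k}}=e^a/4$ Adjust instructions. For $m>2k$, the number of Reroute instructions with $|J|=m$ is at most

$$p^m(p+1)^kd^{2md^k}\le e^{um}n^{-m}.$$

The total weight of all instructions is therefore at most $\frac14+\sum_{m\ge3}n^{-m}\le\frac12$. Hence $\sum_h\pi(h)\le2$, and $Z=\sum_h\pi(h)e^{-\eta Q(h)}$ is finite and positive.

Note that $\eta\le1/8$. Write $\mathcal S$ for the sample and $\ell_i(h)=(T_i-h(X_i))^2$. The theorem follows from Lemmas 1 and 3.

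**Lemma 1.** $P(|V(\hat h)\cap F|>2k)\le n^{-3}$.

*Proof.* Call a program $h$ *bad* if $J=V(h)\cap F$ has size $m>2k$. We may assume that bad programs exist. For bad $h$ and $\varphi=(\varphi_1,\varphi_2)$, let $h_\varphi$ be $h$ followed by Reroute$(J,C,\varphi_1,\varphi_2)$.

The function $h_\varphi$ does not depend on $x_F$. Its active set is smaller than $V(h)$ by at least $m-k\ge m/2$. Therefore

$$\pi(h_\varphi)\ge e^{-um}e^{2um}\pi(h)\ge n^3\pi(h). \tag{2}$$

Now make $\varphi$ random and independent of the data. For each value $x_C$, draw $\varphi_1(x_C)$ and $\varphi_2(x_C)$ independently from the law of $X_J$ given $X_C=x_C$, using any law on null cells.

Let $\mathcal F$ be generated by $(X_{i,C},X_{i,N},T_i)_{i\le n}$. Given $\mathcal F$, the vectors $X_{i,F}$ are independent, with laws $P(\cdot\mid X_C=X_{i,C})$. Let $\mu_i$ and $v_i$ be the mean and variance of $h(X_i)$ given $\mathcal F$. Since $h_\varphi(X_i)$ averages two independent draws from this same conditional law,

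$$E[\ell_i(h)\mid\mathcal F]=(T_i-\mu_i)^2+v_i,\qquad E_\varphi\,\ell_i(h_\varphi)=(T_i-\mu_i)^2+v_i/2 .$$

The loss lies in $[0,1]$ and is 2-Lipschitz in the prediction, so $\operatorname{Var}(\ell_i(h)\mid\mathcal F)\le4v_i$. As $4\eta^2\le\eta/2$,

$$E[e^{-\eta\ell_i(h)}\mid\mathcal F]\le\exp\big(-\eta E[\ell_i(h)\mid\mathcal F]+4\eta^2v_i\big)\le\exp\big(-\eta E_\varphi\ell_i(h_\varphi)\big).$$

Multiplying over $i$ and applying Jensen's inequality gives

$$E[e^{-\eta Q(h)}\mid\mathcal F]\le E_\varphi\, e^{-\eta Q(h_\varphi)}. \tag{3}$$

Define

$$Z_{\rm bad}=\sum_{h\text{ bad}}\pi(h)e^{-\eta Q(h)},\qquad Z_*=\sum_{h\text{ bad}}\pi(h)\,E_\varphi e^{-\eta Q(h_\varphi)}.$$

The variable $Z_*$ is positive and $\mathcal F$-measurable, and (3) gives $E[Z_{\rm bad}\mid\mathcal F]\le Z_*$. The map $(h,\varphi)\mapsto h_\varphi$ is injective on programs, so (2) gives

$$Z\ge\sum_{h\text{ bad}}\sum_\varphi\pi(h_\varphi)e^{-\eta Q(h_\varphi)}\ge n^3Z_* .$$

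Hence $P(\hat h\text{ is bad})=E[Z_{\rm bad}/Z]\le n^{-3}E[Z_{\rm bad}/Z_*]\le n^{-3}$. ∎

**Lemma 2.** *For each program $h$, let $\mathcal E_h$ be a set of samples with $P(\mathcal S\in\mathcal E_h)\le\delta$. Then $P(\mathcal S\in\mathcal E_{\hat h})\le e^{\eta^2n}\sqrt\delta$.*

*Proof.* Let $\nu$ be the probability distribution proportional to $\pi(h)e^{-\eta E Q(h)}$, and put $\Delta(h)=Q(h)-EQ(h)$. By Jensen's inequality in the denominator,

$$r(h):=\frac{P(\hat h=h\mid\mathcal S)}{\nu(h)}=\frac{e^{-\eta\Delta(h)}}{\sum_{h'}\nu(h')e^{-\eta\Delta(h')}}\le\exp\Big(-\eta\Big[\Delta(h)-\sum_{h'}\nu(h')\Delta(h')\Big]\Big).$$

For fixed $h$, the bracket is a sum of $n$ independent centered terms, each confined to an interval of length 2. Hoeffding's lemma gives $E\,r(h)^2\le e^{2\eta^2n}$. By Cauchy–Schwarz,

$$P(\mathcal S\in\mathcal E_{\hat h})=\sum_h\nu(h)\,E\big[r(h)\mathbf 1\{\mathcal S\in\mathcal E_h\}\big]\le e^{\eta^2n}\sqrt\delta .\qquad∎$$

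**Lemma 3.** *Conclusion (ii) of Theorem 1 holds with probability at least $1-2/n$.*

*Proof.* Set

$$z=\frac{2a+20ku+\log n}{\eta},\qquad s_0=64\Big(\eta^2+\frac{\log n}n\Big)+\frac{4z}n .$$

Since $kd^k\log d\le d^{2k}$ and $k\le d^{5k}$, the numerator of $z$ is $O(L)$. Thus $s_0=O((L/n)^{2/3})$, with a universal constant.

*Step 1: no adjustment gains much on the sample.* Write $hI$ for $h$ followed by an Adjust instruction $I$. Then $\pi(h)\le e^{a+20ku}\pi(hI)$, and $h\mapsto hI$ is injective. By Markov's inequality,

$$P\big(Q(\hat h)-Q(\hat hI)>z\mid\mathcal S\big)\le\frac{e^{-\eta z}}Z\sum_h\pi(h)e^{-\eta Q(hI)}\le e^{-\eta z+a+20ku}=\frac{e^{-a}}n .$$

A union bound shows that, with probability at least $1-1/n$,

$$Q(\hat h)-Q(\hat hI)\le z\quad\text{for every Adjust instruction } I. \tag{4}$$

*Step 2: imbalance produces a gain.* Fix $h$ and $D$ with $|D|\le5k$. Put $\rho=\rho_{h,D}$, taken to be zero on null cells, so that $|\rho|\le\Omega$. Let $f$ be $\rho/\Omega^2$ rounded toward zero to a multiple of $1/n$. Then $|f|\le1/\Omega$ and $f\rho\ge\Omega^2f^2$. Define $s=s(h,D)=\Omega^2E f^2$. The rounding gives

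$$E\rho^2\le2\Omega^2s+2\Omega^4/n^2. \tag{5}$$

Let $I=\text{Adjust}(D,f)$ and $G_i=\ell_i(h)-\ell_i(hI)$. Clipping to $[0,b]$ cannot increase the expected loss, because $E[T\mid X]\in[0,b]$. Hence

$$EG_i\ge2E[f\rho]-\Omega^2Ef^2\ge s .$$

Also $|G_i|\le2\Omega|f(X_{i,D})|\le2$, so $EG_i^2\le4s$. It follows that

$$Ee^{-G_i/8}\le1-s/8+4s/64\le e^{-s/16}.$$

If $s>s_0$, Markov's inequality now gives

$$P\big(Q(h)-Q(hI)\le ns_0/4\big)\le e^{ns_0/32-ns/16}\le e^{-ns_0/32}. \tag{6}$$

*Step 3: transfer to the fitted program.* Call $h$ *unbalanced* if $s(h,D)>s_0$ for some $|D|\le5k$. For each unbalanced $h$, fix one such $D$ and let $\mathcal E_h$ be the event in (6). For other programs let $\mathcal E_h$ be empty. Lemma 2 gives

$$P(\mathcal S\in\mathcal E_{\hat h})\le e^{\eta^2n-ns_0/64}\le1/n .$$

Since $z\le ns_0/4$, an unbalanced $\hat h$ that satisfies (4) has $\mathcal S\in\mathcal E_{\hat h}$. So $\hat h$ is unbalanced with probability at most $2/n$. Otherwise (5) gives the claim for all $D$ at once. ∎

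### Proof of Theorem 2

Let $M_w$ be the law of $(T,X,Y)$ in which $T$ is a fair coin, and $(X,Y)$ is drawn from $P_w$ if $T=1$ and from $P_O$ otherwise. The pairs in Step 2 of Algorithm 2 are i.i.d. from its $(T,X)$-margin. By Assumption 1,

$$(T,X_A)\perp\!\!\!\perp(X_B,Y)\mid X_C\quad\text{under }M_w. \tag{7}$$

By Assumption 2, $E_{M_w}[T\mid X]\le R/(1+R)$ and $M_w(x)\le\frac{1+R}2P_O(x)$.

Theorem 1 therefore applies to $\hat h$ with far side $A$ and $\Omega=1$. It applies to each $\hat e_w$ with far side $B$ and $\Omega=1+R$. Its conclusions hold for all three fits with probability at least $1-9/n$. Condition on fits for which they hold.

Define the bias for arm $w$ by

$$\beta_w=E_w[Y-\hat h]-E_O[\hat g_w(Y-\hat h)]=2E_{M_w}\Big[\frac{T-\hat e_w}{1-\hat e_w}\,(Y-\hat h)\Big].$$

Then $\tau-E\xi_i=\beta_1-\beta_0$. Let

$$D=C\cup\big(V(\hat h)\cap A\big)\cup\big(V(\hat e_w)\cap B\big),$$

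so that $|D|\le5k$. The first factor inside the last expectation is a function of $(T,X_A,X_D)$, and the second is a function of $(Y,X_B,X_D)$. Independence (7) is preserved when we also condition on coordinates from either side. The two factors are therefore independent given $X_D$.

The conditional mean of the first factor is $\rho_{\hat e_w,D}$. Under both $M_w$ and $P_O$, the law of $(X_B,Y)$ given $X_D=x_D$ is $\kappa(\cdot\mid x_C)$ conditioned on $X_{B\cap D}=x_{B\cap D}$. So the conditional mean of the second factor is $\rho_{\hat h,D}$, computed under $P_O$. By Cauchy–Schwarz and Theorem 1(ii),

$$|\beta_w|\le2\Big(E_{M_w}\rho_{\hat e_w,D}^2\Big)^{1/2}\Big(\tfrac{1+R}2\,E_O\,\rho_{\hat h,D}^2\Big)^{1/2}\le\frac{c_R}2\Big(\frac Ln\Big)^{2/3}.$$

Given the fits, the $\xi_i$ are i.i.d. and $|\xi_i|\le1+R$. Hoeffding's inequality proves (i).

For (ii), the bias is now $o(n^{-1/2})$. Let $\sigma^2$ be the variance of $\xi_i$ given the fits. Boundedness gives $\hat\sigma-\sigma\to0$ in probability, uniformly. If $\sigma\ge n^{-1/4}$, the Berry–Esseen theorem puts $\sqrt n(\hat\tau-E\xi_i)/\sigma$ within Kolmogorov distance $O((1+R)n^{-1/4})$ of the standard normal law. If $\sigma<n^{-1/4}$, Chebyshev's inequality gives $\sqrt n(\hat\tau-E\xi_i)\to0$ in probability. Since $\max(\sigma,\sigma_0)\ge\sigma_0>0$, the coverage is at least $1-\alpha-o(1)$ in both cases, uniformly. ∎

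### Proof of Theorem 3

From here on, code $X_j\in\{-1,1\}$ and $Y\in\{0,1\}$. We perturb the two mechanisms in the same direction, as in Robins et al. (2009).

Let $X$ be uniform under $P_0$ and $P_O$. Let $\psi$ be a sign-valued function of $k$ coordinates with mean zero. For $\varepsilon\in[0,1]$, set

$$P_1(x)=2^{-p}\big(1+\varepsilon\psi(x)\big),\qquad P(Y=1\mid x)=\tfrac12\big(1+\varepsilon\psi(x)\big).$$

Both assumptions hold with $R=2$ and $B=\emptyset$, and $\tau=\varepsilon^2/2$. The null model has $\varepsilon=0$. Each treated or historical observation contributes a factor $1+\varepsilon^2t$ to the inner product of two likelihood ratios, where $t=E_O[\psi\psi']$. For independent random $\psi$ and $\psi'$, the second moment of the mixture's likelihood ratio is thus $E(1+\varepsilon^2t)^{4n}$.

First let $\psi$ be the product of a uniformly chosen set of $k$ coordinates. Then $t=\mathbf 1\{\psi=\psi'\}$, and the second moment is at most $1+e^{4n\varepsilon^2}/\binom pk$. This is at most 2 for $\varepsilon^2=\min\{1,\log\binom pk/(4n)\}$.

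Next let $\psi(x)=x_1\zeta(x_2,\dots,x_k)$, where $\zeta$ is a table of independent fair signs. Then $t$ averages $2^{k-1}$ independent signs. The second moment is at most $Ee^{4n\varepsilon^2t}\le\exp(16n^2\varepsilon^4/2^k)$. This is below 2 for $\varepsilon^2=\min\{1,2^{k/2}/(8n)\}$.

In both cases the testing fact gives an error of at least $\varepsilon^2/4$.

Finally, fix $P_1(x)=2^{-p}(1+x_1)$ and let $P(Y=1\mid x)=(1+\gamma x_1)/2$, so that $\tau=\gamma/2$. Compare $\gamma=0$ with $\gamma^2=1/(4n)$. The second moment is $(1+\gamma^2)^{2n}<2$, which gives an error of at least $1/(8\sqrt n)$. Take the largest of the three bounds. ∎

### Proof of Proposition 3

Let $U=2W-1$, and let half of the historical population be treated, so that $R=2$. Given $W$, let the $X_i$ be independent with mean $\varepsilon U$, where $\varepsilon^2=1/(4m)$. In model $j$, set

$$P(Y=1\mid X)=\frac{1+\gamma X_j}2,\qquad\gamma^2=\min\Big\{1,\frac{\log(p/m)}{4n}\Big\}.$$

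Then $\{j\}$ is a bottleneck and $\tau=\varepsilon\gamma$.

Suppose $j\notin M$ and $|M|\le m$, and put $\mu=E_O[U\mid X_M]$. Then $E_O[Y\mid X_M]=(1+\varepsilon\gamma\mu)/2$, so $\tau(M)=\varepsilon\gamma E_O[U\mu]=\varepsilon\gamma E_O\mu^2$. Write $I$ for mutual information. Pinsker's inequality and conditional independence give

$$E_O\mu^2\le2I(U;X_M)\le2m\,I(U;X_1)\le2m\varepsilon^2=\tfrac12 .$$

Thus omitting $j$ causes a bias of at least $\varepsilon\gamma/2=\gamma/(4\sqrt m)$.

The likelihood ratio of model $j$ against the model with $\gamma=0$ has second moment $(1+\gamma^2)^{2n}$. Write $\mathbb P_j$ for the data law in model $j$. Cauchy–Schwarz and $|\hat M|\le m$ give

$$\frac1p\sum_j\mathbb P_j(j\in\hat M)\le\sqrt{m/p}\;e^{n\gamma^2}\le(m/p)^{1/4}\le\tfrac12 .$$

So for some $j$, the set $\hat M$ omits $j$ with probability at least $1/2$ under model $j$. ∎

### Proof of Proposition 4

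*Part (i).* In every model, the historical population is untreated and $X_2,\dots,X_p$ are independent fair signs.

The null model has graph $W\to X_1\to Y$, with the other variables isolated, and

$$P(X_1=1\mid W)=\tfrac12+\tfrac W8,\qquad P(Y=1\mid X_1)=\tfrac12+\tfrac{X_1}4 .$$

It is faithful, the set $\{1\}$ d-separates $W$ and $Y$, and $\tau=1/16$.

For $S\subseteq\{2,\dots,p\}$, put $U=\prod_{j\in S}X_j$ and define an alternative by

$$P(X_1=1\mid W,X_S)=\tfrac12+\tfrac U4+\tfrac W8,\qquad Y=\tfrac{1+U}2 .$$

Its graph is $W\to X_1\leftarrow X_S\to Y$. The empty set d-separates $W$ and $Y$, and $\tau=0$. In all these models the density ratios in Assumption 2 are at most $3/2$.

Choose $S$ uniformly. View the $6n$ observed vectors $(X_2,\dots,X_p)$ as elements of $\mathbb F_2^{p-1}$. They are linearly independent with probability at least $1-2^{6n-(p-1)}\ge7/8$. Given any such linearly independent vectors, the $6n$ values of $U$ are independent fair signs.

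Averaging over a fair $U$ gives $P(X_1=1\mid W)=\frac12+\frac W8$ in the experiment. It gives a uniform $X_1$ and $P(Y=1\mid X_1)=\frac12+\frac{X_1}4$ in the historical sample. These are the null laws. The mixture is therefore within total variation distance $1/8$ of the null.

Finally, perturb the conditional probability tables of each alternative so that it is faithful to its graph. The effect stays zero, since there is no directed path from $W$ to $Y$. For small perturbations, the density ratios stay below 2 and the distance stays below $1/2$. The testing fact completes the proof.

*Part (ii).* Let $X$ be uniform under $P_0$ and $P_O$. Under $P_1$, let its coordinates be independent with mean $1/2$. The weakened overlap condition holds.

In model $j$, set $P(Y=1\mid X)=(1+\gamma X_j)/2$ with $\gamma^2=\min\{1,\log p/(2n)\}$. Then $\{j\}$ is a bottleneck and $\tau=\gamma/4$. Against the null $\gamma=0$, the likelihood ratio of the uniform mixture over $j$ has second moment at most $1+e^{2n\gamma^2}/p\le2$. The testing fact gives an error of at least $\gamma/8$. ∎
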